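# The price of distributed opportunistic scheduling in a time dependent Rayleigh channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $K$ backlogged users who share a collision channel. Each knows only its own fading, and hears whether earlier slots were idle, successful or collided. The threshold algorithm obtains a fraction $1/e$ of the centralized capacity, and Shmuel, Cohen and Gurewitz showed that it does so over a Good-Bad Markov channel as well. We ask what the *best* distributed algorithm can do with the memory of the channel. For independent users with identically distributed stationary Rayleigh fading and fixed power, we bound its gap $\Delta$ to the centralized capacity from both sides.

For a fixed Doppler spectrum and $K\to\infty$, the optimal fraction tends to $1/e$ if and only if the fading is white. It tends to $1$ if and only if the autocorrelation has infinite support. In that case a linear prediction formula gives $\Delta$ up to a factor $1+o(1)$ and an additive $O(\log\log\log K)$. Let $m$ be the smaller number of antennas and $\ell=\log(2+\log K)$. Then $\Delta\sim m\sqrt{2\ell/T}$ for Gauss-Markov fading with fixed coherence time $T$, and $\Delta\sim\frac m2\log\ell$ for Clarke's model with Doppler frequency below half the slot rate.

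Finally, for single antenna Gauss-Markov fading we determine the gap for every $K\ge2$ and every $T>0$, within factors that depend only on the power:
$$\Delta\asymp\min\Big\{\ell,\ \sqrt{\ell/T},\ (\ell^2\log K)^{1/3}\,T^{-2/3}\Big\}.$$

# 1 Introduction

A base station that knows all channels can give each slot to the strongest user, and the throughput then grows with the population [3]. Collecting this knowledge is expensive. The standard distributed alternative lets a user transmit when its channel exceeds a threshold, and attains a fraction $1/e$ of the centralized capacity [4].

Shmuel, Cohen and Gurewitz [1, 2] asked how this changes in a time dependent channel. For a Good-Bad Markov model they showed that the exceedances remain asymptotically Poisson and that the factor remains $1/e$. That is a statement about one algorithm. The question behind it is how much throughput *must* be lost when scheduling is distributed, and how the loss depends on the memory of the channel.

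Memory can clearly help, since a winner may keep the channel while its fading stays strong. The difficulty lies in finding the best way to replace the winner, and in proving a converse. An algorithm may use identities, a clock, shared randomness, long histories and the timing of deliberate collisions. Our converses allow all of these.

Chapter 2 reviews earlier work, Chapter 3 collects the tools, and Chapter 4 defines the model. Chapter 5 treats a large population with a general spectrum. Chapter 6 treats Gauss-Markov fading with any number of users. Two proofs are placed in the appendices.

## 1.1 Main Contributions

- In Chapter 5 we classify stationary Rayleigh MIMO channels by the optimal distributed throughput as $K\to\infty$, with power and antennas fixed (Theorem 1). We find the gap with its leading constant for Gauss-Markov fading, over a range of coherence times (Theorem 2), and for a class of band-limited spectra that includes Clarke's (Theorem 3). The main step is that discovering a new, exceptionally strong user costs asymptotically exactly one wasted slot.
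- In Chapter 6 we determine the gap within constant factors for single antenna Gauss-Markov fading, simultaneously for all $K$ and $T$ (Theorem 4). For a fixed population and slow fading the optimal loss is of order $T^{-2/3}$. Periodic selection of the best user gives the weaker guarantee $T^{-1/2}$.

# 2 Related Work

## 2.1 Scheduling Algorithms

The threshold algorithm is due to Qin and Berry [4], and was analyzed by point process methods in [7]. In [5], a splitting algorithm finds the best user of a frozen channel in a bounded expected number of steps. For a large population the optimized version takes about $2.47$ steps, including the final success [6]. Selection by channel dependent timers appears in [13].

Letting a successful user keep the channel is the idea of reservation ALOHA. In [8] it is studied within general protocols with memory, without fading. In distributed monitoring, a common threshold halfway between the leader and the runner-up is used to track a maximum [11, 12]. Those works bound message counts by competitive analysis. The algorithm of Section 6.2 borrows their midpoint rule, along with the timers of [13].

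## 2.2 Time Dependent Channel

Besides [1, 2], the closest work is [9], where common feedback adapts the threshold of ALOHA over a finite state Markov channel. In [10], a centralized downlink scheduler holds a user for a whole codeword under correlated fading, and the resulting gap is studied for many users. We know of no earlier bounds on the distributed gap under correlated Rayleigh fading that are tight over all algorithms.

## 2.3 Converse Techniques

Revealing side information to restore independence is classical in random access [14]. Lemmas 5 and 6 use the cut-and-paste principle of communication complexity [15]. Appendix A also uses the bound on selection bias by entropy from [16].

# 3 Preliminaries

Logarithms are natural. Throughout,
$$\lambda=\log K,\qquad \ell=\log(2+\lambda).$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the power and the numbers of antennas. In statements about a fixed spectrum they may also depend on that spectrum.

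## 3.1 Capacity of MIMO

Fix $P>0$, $r$ receive antennas and $t$ transmit antennas, and put $m=\min(r,t)$ and $\nu=rt$. For $H\in\mathbb C^{r\times t}$ let
$$C(H)=\log\det(I+PHH^\dagger),$$
and let $\|H\|$ be the Frobenius norm. A matrix is *standard* if its entries are independent $\mathcal{CN}(0,1)$ variables. In that case
$$\Pr(\|H\|^2>x)\lesssim(1+x)^{\nu-1}e^{-x}.\tag{3.1}$$

**Lemma 1.** (i) $C(H)\le m\log(1+P\|H\|^2/m)$.

(ii) If $Y$ is fixed, $0<|c|\le1$, and $Z$ is a circularly symmetric Gaussian matrix, then $E\,C(cY+Z)\ge C(Y)+m\log|c|^2$.

*Proof.* Part (i) is concavity over the $m$ squared singular values. By the Cauchy-Binet formula, $\det(I+PHH^\dagger)$ is a sum of squared moduli of polynomials in $H$. Hence $\zeta\mapsto C(cY+\zeta Z)$ is subharmonic, and averaging over $|\zeta|=1$ gives $E\,C(cY+Z)\ge C(cY)$. Now use $1+|c|^2x\ge|c|^2(1+x)$. ∎

## 3.2 Linear Prediction

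Let $h(n)$, $n\in\mathbb Z$, be a stationary circularly symmetric complex Gaussian process with unit variance and autocorrelation $A(k)$. Let $\mathcal P$ be the closed linear span of $\{h(s):s\le0\}$, and let $\hat h(k)$ be the projection of $h(k)$ on $\mathcal P$. The errors $h(k)-\hat h(k)$ are jointly independent of the past. Define
$$\rho_k^2=E|\hat h(k)|^2,\qquad \varphi_k=-\log\rho_k^2 .$$
Then $0=\varphi_0\le\varphi_1\le\cdots$, and $\varphi_k=\infty$ exactly when $A(j)=0$ for all $j\ge k$.

The *Gauss-Markov* process with coherence time $T$ has $A(k)=e^{-|k|/(2T)}$, so that $\varphi_k=k/T$.

If $h$ has a spectral density that vanishes on an interval, then $\mathcal P$ is the closed span of the whole process. This follows from the Szegő-Kolmogorov theorem [17, Ch. XII].

## 3.3 Exceedances and Order Statistics

Suppose independent events have probabilities $p_i\le q<1$ with sum $g$. Then
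$$\Pr(\text{exactly one occurs})=\sum_i\frac{p_i}{1-p_i}\prod_j(1-p_j)\le\frac{ge^{-g}}{1-q}\le\frac{e^{-1}}{1-q}.\tag{3.2}$$

Let $x_1^2>\dots>x_K^2$ be the ordered values of $K$ independent standard exponentials, and put $x_{K+1}=0$. By Rényi's representation [18], the spacings $x_j^2-x_{j+1}^2$ are independent exponentials of rate $j$. Also $\Pr(x_1^2>\lambda+y)\le e^{-y}$, so $E\,x_1^4\lesssim\lambda^2$.

# 4 Model Description

There are $K\ge2$ backlogged users. User $i$ has channel $H_i(n)\in\mathbb C^{r\times t}$ in slot $n$. The $K\nu$ entry processes are independent copies of $h$. Put
$$C_i(n)=C(H_i(n)),\qquad M(n)=\max_iC_i(n).$$

If user $i$ alone transmits in slot $n$, the slot is a *success* and delivers $R(n)=C_i(n)$. Otherwise it is *wasted* and $R(n)=0$. After each slot all users learn whether it was idle, a success or a collision. There is no other feedback and no power control.

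In a *distributed algorithm*, the decision of user $i$ in slot $n\ge1$ is any measurable function of its index, its own channels $(H_i(s))_{s\le n}$, the earlier feedback, and a shared random seed independent of the channels. Define
$$C_{\rm cen}=E\,M(n),\qquad C_{\rm dist}=\sup\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^NE\,R(n),\qquad \Delta=C_{\rm cen}-C_{\rm dist},$$
where the supremum is over all distributed algorithms.

We call $M(n)-R(n)\ge0$ the *regret* of slot $n$. Let $\mathcal F_n$ be generated by the seed and all channels up to slot $n$. It determines all actions and feedback up to slot $n$. Given $\mathcal F_n$, the future channels of different users are independent.

**Remark 1 (Queues).** Arrival processes that are independent of the channels can be included in the seed. Our upper bounds on throughput therefore also cover users who are not backlogged and who consult their own queues.

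# 5 Capacity under a time dependent channel

In this chapter $K$ is large and $W=\lceil\lambda^3\rceil$.

## 5.1 Capacity - Centralized Scheduling

Put $\lambda_\pm=\lambda\pm(\nu+8)\log\lambda$ and
$$V=m\log(1+P\lambda_+/m),\qquad U=m\log\big(1+P(\lambda_-/m-2)\big).$$

**Lemma 2.** For every $K\ge2$, $E\max_i\|H_i(n)\|^2\lesssim\lambda$ and $E\,M(n)^2\lesssim\ell^2$. For large $K$ and a standard $H$,
$$\Pr(\|H\|^2>\lambda_+)\le\frac{\lambda^{-8}}K,\qquad \Pr(C(H)\ge U)\ge\frac{\lambda^4}K,\qquad E(M(n)-V)_+\le\frac1\lambda .$$
Both $U$ and $C_{\rm cen}$ equal $V+O(\ell/\lambda)$, and $V=m\ell+O(1)$.

*Proof.* Since $Ee^{\|H\|^2/2}=2^\nu$, Jensen's inequality gives $E\max_i\|H_i\|^2\le2\log(2^\nu K)$. Lemma 1(i) and the concavity of $\log^2(e+x)$ give the second moment bound.

The first tail bound is (3.1). It implies $\Pr(M>V)\le\lambda^{-8}$, and Cauchy-Schwarz bounds $E(M-V)_+$.

Take a matrix with $m$ singular values equal to $\sqrt{\lambda_-/m}$, and the ball of radius $\lambda^{-1/2}$ around it. On this ball $C(H)\ge U$. Its probability is $\gtrsim\lambda^{-\nu}e^{-\lambda_-}=\lambda^8/K$. Hence $C_{\rm cen}\ge U(1-e^{-\lambda^4})$, and the remaining claims follow. ∎

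## 5.2 Capacity - Distributed Scheduling

Define
$$\Gamma=\inf_{L\ge1}\ \frac1L\Big(\ell+\sum_{k=0}^{L-1}\varphi_k\Big).\tag{5.1}$$
This is the loss per slot and per spatial dimension when one slot is paid for each new user, who is then kept for $L$ slots while its advantage decays.

**Theorem 1.** Fix the process $h$ and let $K\to\infty$.

(a) If $A(k)=0$ for all $k\ne0$, then $C_{\rm dist}/C_{\rm cen}\to1/e$.

(b) If $d\ge1$ is the largest lag with $A(d)\ne0$, then
$$\frac{d+1}{d+e}-o(1)\le\frac{C_{\rm dist}}{C_{\rm cen}}\le\frac{d+1}{d+2}+o(1).$$

(c) If $A(k)\neq0$ for infinitely many $k$, then $C_{\rm dist}/C_{\rm cen}\to1$ and
$$\Delta=(1+o(1))\,m\Gamma+O(\log\ell).$$

For Gauss-Markov fading the additive term is not needed, and the coherence time may vary with $K$.

**Theorem 2.** Let the fading be Gauss-Markov with $T=T_K$, where $\ell T\to\infty$ and $\ell T=o(\lambda^2)$ as $K\to\infty$. Then
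$$\Delta\sim m\sqrt{2\ell/T}.$$

For band-limited fading $\Gamma=0$, and the additive term is the whole gap.

**Theorem 3.** Let $h$ have a fixed spectral density $S$ on $[-\frac12,\frac12]$ that vanishes on an interval. Suppose there are $\alpha\in(0,1]$ and $c_1,c_2>0$ such that

- $\int_ES\le c_1|E|^\alpha$ for every measurable set $E$, and
- for every $\delta\in(0,1]$, some interval $J$ of length $\delta$ has $\int_JS\ge c_2\delta^\alpha$.

Then $\Delta\sim\alpha m\log\ell$ as $K\to\infty$.

For a Doppler frequency $0<f_D<\frac12$, the flat spectrum on $[-f_D,f_D]$ has $\alpha=1$. Clarke's spectrum $1/(\pi\sqrt{f_D^2-f^2})$ has $\alpha=\frac12$.

The proofs proceed as follows. We first give an algorithm that replaces the transmitting user at a cost of $1+o(1)$ wasted slots. We then show that no algorithm discovers an exceptional user more cheaply, and turn this into a bound on throughput. Theorem 3 needs a different converse and is proved in Appendix A.

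### 5.2.1 Distributed Algorithm

Choose $y\in\mathcal P$ of unit variance, and put
$$c_k=E[h(k)\bar y],\qquad b_k=-\log|c_k|^2\ge0.$$
Applying the same linear functional to each entry of its past at time $n$, user $i$ obtains a standard matrix $Y_i(n)$.

Time is divided into blocks of $W$ slots, and the algorithm restarts in each block. Form $W$ disjoint groups of $K'=\lfloor K/W\rfloor$ users, one group for each slot of a block. For $0<g\le1$, a member of the group of slot $n$ is a *$g$-candidate* if $C(Y_i(n))$ exceeds the threshold whose exceedance probability is $g/K'$. By Lemma 2 this threshold is at least $U$.

The algorithm has parameters $L$, $w$ and $g$, and three rules.

1. **Contention.** When there is no incumbent, the $1$-candidates of the slot transmit. A successful one becomes the incumbent.
2. **Holding.** The *age* of the incumbent is the number of slots since it was a candidate. It transmits in every slot up to age $L-1$ and then retires.
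3. **Preemption.** While the age is between $L-w$ and $L-1$, the $g$-candidates of the slot also transmit. After a collision the incumbent retires, and the challengers transmit once more in the next slot. A success gives a new incumbent of age $1$. Otherwise contention resumes.

When $g$ is small, a collision with the incumbent almost always announces exactly one challenger.

**Proposition 1.** Suppose $b_0,\dots,b_{L-1}$ are finite.

(i) If $h$, $y$ and $L$ are fixed, then $\liminf C_{\rm dist}/C_{\rm cen}\ge L/(L+e-1)$.

(ii) If $h$, $y$ and $L$ depend on $K$, with $L\to\infty$ and $L\le\lambda$, then
$$\Delta\le(1+o(1))\frac mL\Big(\ell+\sum_{k<L}b_k\Big)+O(\ell/\lambda).$$

*Proof.* Within a block each user consults at most one matrix $Y_i(n_i)$. These matrices are independent and determine all transmissions. Moreover $H_i(n_i+k)=c_kY_i(n_i)+Z$, with $Z$ circular Gaussian and independent of them all. By Lemma 1(ii), given these matrices, a success at age $k$ has expected rate at least $U-mb_k$.

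A contention slot succeeds with probability at least $1/e$, so a contention phase wastes at most $e-1$ slots on average. A *cycle* starts at the first success of an incumbent and lasts until the first success of the next.

For (i), take $w=0$. Each completed cycle has $L$ successes. The number $Q$ of wasted slots in a block therefore satisfies
$$EQ\le(e-1)\big(2+(W-EQ)/L\big).$$
Thus the fraction of successes is at least $L/(L+e-1)-o(1)$, and each earns $U-O(1)$.

For (ii), take $w=\lceil\sqrt L\rceil$ and $g=w^{-1/2}$. An incumbent is unchallenged with probability at most $e^{-gw}$. A challenge involves two or more candidates with probability at most $g$. Given its past, a cycle therefore wastes at most $1+e(g+e^{-gw})=1+o(1)$ slots on average.

At most $W/(L-w-1)+1$ cycles start in a block, and each uses each age at most once. The mean rate is thus at least
$$U-\frac{1+o(1)}L\Big(U+m\sum_{k<L}b_k\Big)-\frac{eU}W.$$
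Lemma 2 completes the proof. ∎

### 5.2.2 The Cost of Discovering a User

The next lemma does not involve fading. Consider any finite set of users with independent random *types*. Each user has a fixed *default* type with probability at least $1-q$, and is *exceptional* otherwise. In each of $W$ slots, the action of a user is a function of its index, its type and the earlier feedback.

**Lemma 3.** Let $q\le1/300$ and let $W$ be any nonnegative integer. Let $\tau$ be the first slot in which an exceptional user succeeds, with $\tau=\infty$ if there is none. Let $Q$ be the number of wasted slots before $\tau$, among the $W$ slots. Then
$$\Pr(\tau\le W)\le EQ+2W^2q.$$

*Proof.* Put $G=\mathbf 1\{\tau\le W\}-Q$ and $e_W=2W^2q$. We prove $EG\le e_W$ by induction on $W$, the case $W=0$ being trivial. A *default transmitter* is a user who would transmit if it had its default type. There are three cases for the first slot.

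*Two or more default transmitters.* Fix two of them. Unless one is exceptional, the slot is wasted and $G\le0$. So $EG\le2q$.

*One default transmitter.* It is exceptional with probability at most $q$. If it is not exceptional and another user transmits, then $G\le0$.

In the remaining event it has its default type and all other users are silent. Conditioning on this event keeps the types independent, and does not lower the probability of any default type. So $EG\le q+e_{W-1}$.

*No default transmitter.* Let $p_i\le q$ be the transmission probabilities, $g=\sum_ip_i$, and $N_1$ the number of transmitters. On $N_1=1$ we have $G=1$. On $N_1=0$ one slot is wasted, and the induction hypothesis applies as before. On $N_1\ge2$ we have $G\le-1+\mathbf 1\{G=0\}$. Hence
$$EG\le e_{W-1}+2\Pr(N_1=1)-1+\Pr(N_1\ge2,\ G=0).\tag{5.2}$$

On the last event, the feedback up to $\tau$ is a collision followed only by successes. Consider the actions of the users under this fixed feedback string. Let $s\ge2$ be the first slot that does not have exactly one default transmitter, with $s=W+1$ if there is none.

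Mark the default transmitters of slots $2,\dots,s-1$, and two of those of slot $s$ if it has any. At most $W$ users are marked, so one of them is exceptional with probability at most $Wq$.

Suppose that none is, and that $N_1\ge2$ and $G=0$. Then $s\le\tau\le W$, and slot $s$ is a success. This is possible only if slot $s$ has no default transmitter. In that case let $N_2$ count the users who would transmit in slot $s$ under the fixed string. Each does so with probability at most $q$, and we must have $N_2=1$.

Condition on which user alone is counted by $N_2$. The other users remain independent, each conditioned on an event of probability at least $1-q$. For $N_1\ge2$, one of them must transmit in the first slot. This has probability at most
$$1-\prod_i\Big(1-\frac{p_i}{1-q}\Big)\le1-e^{-g/(1-2q)}\le\frac{1-e^{-g}}{1-2q}.$$
Applying (3.2) to $N_1$ and $N_2$ gives
$$2\Pr(N_1=1)+\Pr(N_1\ge2,\ G=0)\le Wq+\frac{2ge^{-g}+e^{-1}(1-e^{-g})}{(1-q)(1-2q)}.$$
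The numerator is largest at $g=1+1/(2e)$, where it equals $e^{-1}+2e^{-1-1/(2e)}<0.99$. The denominator is at least $0.99$. So (5.2) gives $EG\le e_{W-1}+Wq\le e_W$. ∎

### 5.2.3 Capacity Bound

**Proposition 2.** Fix $\varepsilon\in(0,1)$. The following holds for all large $K$, uniformly over the process $h$. If $0\le x\le\frac12\log\lambda$ and
$$2x+\sum_{k\ge1}(x-\varphi_k)_+\le\ell,$$
then $\Delta\ge(1-\varepsilon)mx-O_\varepsilon(\ell/\lambda)$.

*Proof.* Fix an algorithm. Write $\hat H_i(n|s)=E[H_i(n)\mid\mathcal F_s]$ and $s_0=12\log\lambda$.

*Epochs.* An epoch starts after a stopping time $\sigma$, initially $0$. User $i$ is *flagged* in slot $\sigma+k$ if, for some $1\le j\le k$,
$$\|H_i(\sigma+j)-\hat H_i(\sigma+j|\sigma)\|^2>(1-\rho_j^2)s_0 .$$
The epoch ends with the first success of a flagged user. If there is none within $W$ slots, it ends at $\sigma+W$ and is called *capped*.

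Given $\mathcal F_\sigma$, the users' sequences of $W$ prediction errors are independent and have their unconditional law. By (3.1), a user is flagged by slot $\sigma+W$ with probability $q\lesssim\ell^{\nu-1}\lambda^{-9}$. In particular $2W^2qV\le1$.

Generate each error sequence as follows. First draw a default sequence from the law conditioned on never being flagged. With probability $q$, replace it by a sequence drawn from the complementary conditional law.

Given $\mathcal F_\sigma$ and all default sequences, Lemma 3 applies. A flagged user is exceptional, so the first success of a flagged user is no earlier than $\tau$. The number $Q'$ of wasted slots in the epoch therefore satisfies
$$E[Q'\mid\mathcal F_\sigma]+\Pr(\text{capped}\mid\mathcal F_\sigma)\ge1-2W^2q.\tag{5.3}$$

*Rates.* Call slot $n$ *typical* if $\|\hat H_i(n|n-k)\|^2\le\rho_k^2\lambda_+$ for all $i$ and all $0\le k\le W$. By Lemma 2 a slot is atypical with probability $O(\lambda^{-5})$. Hence $E[M(n);\text{atypical}]=O(1/\lambda)$. In a typical slot every rate is at most $V$.

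Suppose the $k$-th slot of an epoch is typical and is won by an unflagged user with channel $H$. Put $\psi_k=\min(\varphi_k,\frac12\log\lambda)$ and $\theta=e^{-\psi_k}\ge\rho_k^2$. By Cauchy-Schwarz,
$$\|H\|^2\le\Big(\rho_k\sqrt{\lambda_+}+\sqrt{(1-\rho_k^2)s_0}\Big)^2\le\Big(\rho_k^2+\frac{\varepsilon\theta}2(1-\rho_k^2)\Big)\Big(\lambda_++\frac{2s_0}{\varepsilon\theta}\Big).$$
The first factor increases with $\rho_k^2$, so it is at most $\theta(1+\varepsilon\psi_k/2)\le e^{-(1-\varepsilon/2)\psi_k}$. Lemma 1(i) gives
$$C(H)\le V-(1-\varepsilon/2)m\psi_k+O_\varepsilon\big(\ell/(\theta\lambda)\big).$$
Since $1/\theta\le1+\psi_k\sqrt\lambda$, for large $K$ we obtain
$$C(H)\le V-a_k+O_\varepsilon(\ell/\lambda),\qquad a_k=(1-\varepsilon)m\psi_k.$$

Define the *charge* of the $k$-th slot of an epoch to be $V$ if it is wasted, $a_k$ if an unflagged user wins it, and $0$ if a flagged user wins it. We have shown that
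$$E\,R(n)\le V-E[\text{charge of slot }n]+O_\varepsilon(\ell/\lambda).\tag{5.4}$$

*Accounting.* Put $\gamma=(1-\varepsilon)mx$. By hypothesis,
$$2\gamma+\sum_{k=1}^W(\gamma-a_k)_+\le(1-\varepsilon)m\ell\le V-1.$$
Thus, over one epoch,
$$\sum(\text{charge}-\gamma)\ge(V-\gamma)Q'-\gamma-\sum_{k=1}^W(\gamma-a_k)_+\ge(V-\gamma)(Q'-1)+1.$$
Add $V$ if the epoch is capped. By (5.3), the result has conditional expectation at least $1-2W^2qV\ge0$.

Sum over the epochs that start by slot $N$. At most $N/W+1$ of them are capped, and the last ends by slot $N+W$. So the long run mean charge is at least $\gamma-V/W$. The proposition follows from (5.4) and Lemma 2. ∎

### 5.2.4 Proofs of Theorems 1 and 2

*Theorem 1(a).* Fix $q\in(0,1)$ and condition on $\mathcal F_{n-1}$. The users transmit independently in slot $n$, with some probabilities $p_i$. Since the fading is white, $E[|C_i(n)|\mid\mathcal F_{n-1}]$ is bounded by a constant $b$. The users with $p_i>q$ therefore deliver at most
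$$\sum_{i:\,p_i>q}b\prod_{j\ne i}(1-p_j)\le\frac bq\sum_ip_i\prod_{j\ne i}(1-p_j)\le\frac bq.$$
By (3.2), the other users succeed with probability at most $e^{-1}/(1-q)$. Hence
$$E\,R(n)\le\frac{C_{\rm cen}}{e(1-q)}+\frac bq+E|M(n)-C_{\rm cen}|.$$
The last term is $o(C_{\rm cen})$ by Lemma 2. Let $K\to\infty$ and then $q\to0$.

Conversely, the threshold with exceedance probability $1/K$ succeeds with probability at least $1/e$, and then delivers $M(n)$. Its throughput is at least $C_{\rm cen}/e-E|M(n)-C_{\rm cen}|$.

*A choice of $y$.* Suppose $\varphi_{L-1}<\infty$. Let $z$ be a standard complex Gaussian vector in the span of $\hat h(0),\dots,\hat h(L-1)$, and put $y=z/\|z\|$. Averaging over $z$, we have $E\log\|z\|^2\le\log L$ and $E\log|\langle\hat h(k),z\rangle|^2\ge-\varphi_k-1$. So some $y$ satisfies
$$\sum_{k<L}b_k\le\sum_{k<L}\varphi_k+L(1+\log L).\tag{5.5}$$

*Theorem 1(b).* Here $\varphi_k$ is finite exactly for $k\le d$. Apply Proposition 1(i) with $L=d+1$ and the $y$ of (5.5). Apply Proposition 2 with $x=\ell/(d+2)$, and let $\varepsilon\to0$.

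*Theorem 1(c).* All $\varphi_k$ are finite, so $\Gamma=o(\ell)$. Since $\varphi_k$ is nondecreasing, (5.1) gives $\sum_{k\ge0}(\Gamma-\varphi_k)_+\le\ell$. For $x=(1-\varepsilon)\Gamma$ and large $K$,
$$2x+\sum_{k\ge1}(x-\varphi_k)_+\le\Gamma+(1-\varepsilon)\ell\le\ell.$$
Proposition 2 now gives
$$\Delta\ge(1-\varepsilon)^2m\Gamma-O_\varepsilon(\ell/\lambda).\tag{5.6}$$

For the upper bound, take an $L$ that attains (5.1) within $1$, and lower it to $\lceil\ell\rceil$ if it is larger. The expression in (5.1) is then at most $\Gamma+2$. Thus $L\ge\ell/(\Gamma+2)\to\infty$. Proposition 1(ii) and (5.5) give $\Delta\le(1+o(1))m\Gamma+O(\log\ell)$, which is $o(C_{\rm cen})$.

*Theorem 2.* Since $\ell T\to\infty$,
$$\Gamma=\inf_L\Big(\frac\ell L+\frac{L-1}{2T}\Big)\sim\sqrt{2\ell/T}=o(\ell).$$
The condition $\ell T=o(\lambda^2)$ gives $\ell/\lambda=o(\Gamma)$. Proposition 2 is uniform in $h$, so (5.6) gives the lower bound. For the upper bound, use Proposition 1(ii) with $y=h(0)$, $b_k=k/T$ and $L=\lceil\sqrt{2\ell T}\rceil$. ∎

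**Remark 2 (The Good-Bad channel).** For independent stationary users, the proof of Theorem 1(a) needs only a continuous marginal, a bounded conditional mean of $|C_i(n)|$, and $M(n)/C_{\rm cen}\to1$ in $L^1$ with $C_{\rm cen}\to\infty$. These hold in the model of [1]. There the conditional law is a mixture of two fixed Gaussians, and $M(n)/\sqrt\lambda$ is bounded in $L^2$ and converges in probability to a positive constant. So the factor $1/e$ obtained in [1] is optimal over all distributed algorithms for that model. By Theorem 1, it is not optimal for any correlated Rayleigh channel.

# 6 Performance analysis - any number of users

Since $\ell$ grows slowly, one also wants a result that holds for small populations. In this chapter $r=t=1$ and the fading is Gauss-Markov.

**Theorem 4.** For every $K\ge2$ and every $T>0$,
$$\Delta\asymp\min\Big\{\ell,\ \sqrt{\ell/T},\ (\ell^2\lambda)^{1/3}T^{-2/3}\Big\},$$
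with constants that depend only on $P$.

The first two terms are equal at $T=1/\ell$, and the last two at $T=\ell\lambda^2$.

Write $X_i(n)=|H_i(n)|$ and $f(x)=\log(1+Px^2)$. We use two estimates. First, if $J$ is the best user in slot $s$, then stationarity and Lemma 1(ii) give
$$E[M(s+k)-C_J(s+k)]\le k/T.\tag{6.1}$$

Second, let $D\le T$ and $\sigma^2=D/T$. The process $e^{n/(2T)}H_i(n)-H_i(0)$ has independent circular Gaussian increments, and variance at most $2\sigma^2$ for $0\le n\le D$. Let $\omega_i$ be its largest modulus on this range. The $\omega_i$ are i.i.d. and independent of $\mathcal F_0$. For $0\le n\le D$, and by Lévy's maximal inequality,
$$(1-\sigma^2/2)X_i(0)-\omega_i\le X_i(n)\le X_i(0)+\omega_i,\qquad \Pr(\omega_i>y)\le2e^{-y^2/(2\sigma^2)}.\tag{6.2}$$

## 6.1 Periodic Selection

Always $\Delta\le C_{\rm cen}\lesssim\ell$. For $T\ge1/\ell$, use frames of $W=\lceil\sqrt{\ell T}\rceil$ slots. In each frame, run the splitting algorithm of [5] on the uniform variables $e^{-X_i^2}$, frozen at the start of the frame. The winner keeps the rest of the frame.

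Specifically, test consecutive intervals of length $1/K$ from the left until one is not idle. After a collision, repeatedly test the left half of the current interval. Keep the left half after a collision and the right half after an idle slot.

The first stage exceeds $j$ steps with probability at most $e^{-j}$. The second exceeds $j$ steps only if the two smallest variables are within $2^{-j}/K$, which has probability at most $2^{-j}$. By Cauchy-Schwarz and Lemma 2, selection costs $O(\ell)$ per frame. Together with (6.1), this gives $\Delta\lesssim\ell/W+W/T$. Hence, for all $T$,
$$\Delta\lesssim\min\{\ell,\sqrt{\ell/T}\}.$$
This proves the upper bound for $T\le A_0\ell\lambda^2$, for any fixed $A_0$.

## 6.2 Tracking the Best User

Let $T\ge A_0\ell\lambda^2$, and put
$$B=\lceil(\ell^2\lambda T)^{1/3}\rceil,\qquad W=15B+3,\qquad\eta=B^{-4}.$$
Choose the constant $A_0$ so large that $W\le T/(16\lambda)$.

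At the start of each frame of $W$ slots, every user samples its amplitude. Its *value* is the sample rounded down to $\{0,\eta,\dots,B-\eta\}$, written with five digits in base $B$.

There is always a unique *leader*, who transmits unless told otherwise, and a common threshold $\theta$. Initially the leader is user $1$ and $\theta=\infty$. In the first slot of a frame, the other users transmit if their samples exceed $\theta$. In the second, the leader is silent if its sample is at most $\theta$. If either slot is wasted, the following *update* is made.

1. The leader announces its value. For each digit it is silent in one of $B$ slots.
2. The other users hold an auction. For each digit, starting from the most significant, a clock runs from $B-1$ down to $0$, one step per slot. Remaining bidders transmit when the clock equals their digit. The first collision reveals the digit, ends the bidding on it, and eliminates the bidders who were silent.
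3. If the auction value exceeds the leader's, the leader is silent for one slot while the remaining bidders transmit. A success makes that bidder the leader, and step 2 is repeated once.
4. If the leader's value exceeds the last auction value, $\theta$ becomes their midpoint. Otherwise $\theta=\infty$.

An update fits in the frame and wastes at most $18$ slots, including the first two.

*Regret in successful slots.* Call a frame *good* if its samples are all below $B$ and the top two differ by more than $\eta$. At the end of a good frame, the leader is the user with the largest sample. By Section 3.3, a frame is bad with probability $O(\lambda^2B^{-4}+\sqrt\lambda\,\eta)=O(\lambda^2B^{-4})$.

Every success belongs to the leader at the end of the current or the previous frame. By (6.1) and Cauchy-Schwarz, successful slots contribute a mean regret of
$$O\big(W/T+\ell\lambda B^{-2}\big)=O(W/T)\tag{6.3}$$
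per slot, where we used $B^3\ge\ell^2\lambda T$.

*Regret in wasted slots.* Call a run of consecutive frames *calm* if

- all its frames are good and have the same best user, and
- every number within $\eta$ of the midpoint of the top two samples of one frame lies strictly between the top two samples of every frame.

A calm run contains at most one update, since that update sets a threshold which stays valid to the end of the run. The next estimate is proved in Appendix B.

**Lemma 4.** Consider a run of $D$ slots, with $W\le D\le T/(16\lambda)$, and let $M^*$ be the maximum of $M(n)$ over it. Then $E\,M^*\lesssim\ell$ and
$$E[M^*;\ \text{the run is not calm}]\lesssim\ell\sqrt{\lambda D/T}.$$

Divide time into runs of the largest length of the form $2^jW$ not exceeding $T/(16\lambda)$. Repeatedly halve each run that is not calm, stopping at single frames. Every final piece contains at most one update. It is either an original run or one half of a run that is not calm.

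By Lemma 4, the mean regret per slot from wasted slots is therefore
$$\lesssim\frac{\ell\lambda}T+\sum_{j\ge0}\frac{\ell\sqrt{\lambda2^jW/T}}{2^jW}\lesssim\frac{\ell\lambda}T+\ell\sqrt{\frac\lambda{TW}}.$$
Both this and (6.3) are $O\big((\ell^2\lambda)^{1/3}T^{-2/3}\big)$. The upper bound of Theorem 4 is proved.

## 6.3 Converse

An algorithm that is unlikely to waste a slot must follow a schedule fixed in advance.

**Lemma 5.** Fix an algorithm and a window of slots $s+1,\dots,s+W$. Let $\beta$ be the probability, given $\mathcal F_s$, that the window contains a wasted slot. There is an $\mathcal F_s$-measurable schedule $j(1),\dots,j(W)$ such that, with conditional probability at least $1-5\beta$, every slot $s+k$ is won by $j(k)$.

*Proof.* Condition on $\mathcal F_s$, and assume $\beta\le1/2$, as otherwise there is nothing to prove. Let $S_i$ be the set of slots in which user $i$ would transmit if all feedback in the window were "success". These sets are independent. No slot is wasted exactly when they partition the window, which has probability $p=1-\beta$. Let $p^*$ be the probability of the likeliest partition.

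Take an independent copy $(S_i')$. Form a hybrid by choosing $S_i$ or $S_i'$ with an independent fair coin for each $i$. The hybrid has the law of $(S_i)$.

If $(S_i)$ and $(S_i')$ are different partitions, some slot has different owners in them. With probability $1/2$ the hybrid gives that slot no owner or two. Hence $\beta\ge\frac12(p^2-pp^*)$, and so $p^*\ge p-2\beta/p\ge1-5\beta$. ∎

We bound the expected regret of an arbitrary window from below, and then tile time by windows. Write its starting time as $0$, and label the users so that their amplitudes at that time are $x_1>x_2>\cdots$. Then
$$X_i(k)=\big|e^{-k/(2T)}x_i+s_kz_i\big|,\qquad s_k^2=1-e^{-k/T},$$
where, for fixed $k$, the $z_i$ are independent $\mathcal{CN}(0,1)$ variables given $\mathcal F_0$. Below, $A_1$, $A_2$ and $K_0$ are sufficiently large constants.

*Case 1: $T\ge A_1\ell\lambda^2$.* Take $W=\lceil(\ell^2\lambda T)^{1/3}\rceil$ and $\sigma^2=W/T$. Then $\lambda\sigma^2$ is as small as we wish. Consider the event
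$$\lambda\le x_2^2\le\lambda+1,\qquad x_1^2-x_2^2\le\sigma\sqrt\lambda .$$
The first condition holds whenever exactly two of the squared amplitudes exceed $\lambda$ and both are at most $\lambda+1$. This has probability bounded below, uniformly in $K$. By Rényi's representation, the whole event has probability $\gtrsim\sigma\sqrt\lambda$. On it, $x_1-x_2\le\sigma/2$. We work on this event, given $\mathcal F_0$.

Let $W/2\le k\le W$, so that $\sigma/2\le s_k\le\sigma$. Choose $i\in\{1,2\}$ different from $j=j(k)$. With an absolute probability $a>0$ we have $|z_j|\le1$ and $\operatorname{Re}z_i\ge3$. Writing $b=e^{-k/(2T)}x_1+s_k\asymp\sqrt\lambda$, we then have $X_j(k)\le b$ and $X_i(k)\ge b+\sigma/2$. Thus
$$M(k)-C_j(k)\ge f(b+\sigma/2)-f(b)\gtrsim\sigma/\sqrt\lambda.$$
If $\beta<a/10$, Lemma 5 shows that each such slot has this regret with probability at least $a/2$.

By (6.2), $X_1$ stays above $\sqrt\lambda/2$ throughout the window with probability at least $1-a/20$. So if $\beta\ge a/10$, then with probability at least $a/20$ some wasted slot has regret $\gtrsim\ell$. Altogether,
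$$\Delta\gtrsim\sigma\sqrt\lambda\,\min\Big\{\frac\ell W,\frac\sigma{\sqrt\lambda}\Big\}\asymp(\ell^2\lambda)^{1/3}T^{-2/3}.$$

*Case 2: $K\ge K_0$ and $T\le\ell\lambda^2/A_2$.* Take $W=\lceil\sqrt{\ell T}\rceil$. With probability at least $1-We^{-\sqrt K}\ge19/20$, we have $\max_iX_i^2\ge\lambda/2$ throughout the window. If $E\beta\ge1/10$, the mean regret per slot is therefore $\gtrsim\ell/W\gtrsim\min\{\ell,\sqrt{\ell/T}\}$.

Otherwise the schedule of Lemma 5 is followed with probability at least $1/2$. Fix $W/2\le k\le W$, and put $y=k/T$ and $u=\min(y,\ell)$. Then $y\ge\frac12\sqrt{\ell/T}$, so $y\lambda\ge\sqrt{A_2}/2$. With probability at least $3/4$,
$$x_1^2\le\lambda+3,\qquad \max_iX_i(k)^2\ge\lambda-3,\qquad|z_{j(k)}|\le2.$$
On this event, with $x=\max_iX_i(k)$,
$$\frac{X_{j(k)}(k)}x\le e^{-y/2}\big(1+O(1/\lambda)\big)+3\sqrt{\min(y,1)/\lambda}\le e^{-u/4}.$$
For $y\le1$ the last inequality holds because $y\lambda$ is large. For $y\ge1$ it holds because $\lambda$ is large.

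Also $1/(1+Px^2)\le\frac12e^{-\ell/2}\le\frac12e^{-u/2}$, and therefore
$$f(x)-f(e^{-u/4}x)=-\log\Big(e^{-u/2}+\frac{1-e^{-u/2}}{1+Px^2}\Big)\ge\frac u4.$$
Each such slot thus has regret at least $u/4$ with probability at least $1/4$. In both situations $\Delta\gtrsim\min\{\ell,\sqrt{\ell/T}\}$.

*Case 3: the remaining parameters.* A channel with coherence time $kT$, for an integer $k$, consists of $k$ interleaved channels with coherence time $T$. Running one algorithm separately on each shows that $\Delta(kT)\le\Delta(T)$.

For $T<A_1\ell\lambda^2$, choose $k$ with $A_1\ell\lambda^2\le kT\le2A_1\ell\lambda^2$. Case 1 gives $\Delta(T)\gtrsim1/\lambda$. This suffices when $T>\ell\lambda^2/A_2$, since then $\sqrt{\ell/T}\lesssim1/\lambda$. It also suffices when $K<K_0$, since then $\ell\lesssim1/\lambda$. Theorem 4 is proved. ∎

# 7 Conclusions

The factor $1/e$ is the true limit of distributed scheduling for white fading and for the Good-Bad model. For correlated Rayleigh fading it can always be beaten, and the fractional loss vanishes with $K$ exactly when the autocorrelation has infinite support. In single antenna Gauss-Markov fading, the order of the loss is now known for every population and every coherence time.

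Three questions remain open: the exact ratio in Theorem 1(b), the constant in the $T^{-2/3}$ regime, and the MIMO version of Theorem 4. The converses are stated for idle/success/collision feedback, and do not address a base station that also broadcasts the contents of received packets.

# Appendix A: Band-Limited Fading

We prove Theorem 3.

## A.1 Achievability

Let $L=\lceil\ell\rceil$, and let $J$ be an interval of length $1/(4L)$ with $\mu=\int_JS\gtrsim L^{-\alpha}$. Identify $h(k)$ with $e^{2\pi ikf}$ in $L^2(S\,df)$, and let $y$ correspond to $\mathbf 1_J/\sqrt\mu$. By Section 3.2, $y\in\mathcal P$.

For $k<L$, the phase of $e^{2\pi ikf}$ on $J$ stays within $\pi/4$ of its central value. Hence $|c_k|^2\ge\mu/2$ and $b_k\le\alpha\log L+O(1)$. Proposition 1(ii) gives $\Delta\le(1+o(1))\alpha m\log\ell$.

## A.2 Converse

Fix the seed and a horizon $N$. Let $F$ be the feedback sequence. Let $I=(I(1),\dots,I(N))$ be the sequence of winners, with $I(n)=0$ in wasted slots. Write $\operatorname{Ent}$ for entropy and $\mathcal I$ for mutual information.

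**Lemma 6.** $\operatorname{Ent}(I)\le(1+\lceil\log_2K\rceil)\operatorname{Ent}(F)$.

*Proof.* For a set $\mathcal B$ of users, let $Z_{\mathcal B}=(\mathbf 1\{I(n)\in\mathcal B\})_{n\le N}$. This is a function of $F$ and the channels $H_{\mathcal B}$ of the users in $\mathcal B$. It is also a function of $F$ and the remaining channels $H_{\mathcal B^c}$. These two families of channels are independent, so
$$\operatorname{Ent}(Z_{\mathcal B}\mid F)\le\mathcal I(H_{\mathcal B};H_{\mathcal B^c}\mid F)\le\mathcal I(H_{\mathcal B};F\mid H_{\mathcal B^c})\le\operatorname{Ent}(F).$$
Take one set $\mathcal B$ for each binary digit of the user index. The resulting sequences, together with $F$, determine $I$. ∎

Let $\bar R$ be the mean rate over the horizon and $\epsilon$ the mean fraction of wasted slots. We show that
$$\bar R\le V-\alpha m\log\ell+O(\log\log\ell),\tag{A.1}$$
uniformly in the seed and in $N$.

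We may assume $\bar R\ge V-m\log\ell$. By Lemma 2, $\bar R\le(1-\epsilon)V+1/\lambda$, so $\epsilon\lesssim(\log\ell)/\ell$. Subadditivity and concavity of entropy give $\operatorname{Ent}(F)\le N\delta$ for some $\delta\asymp(\log\ell)^2/\ell$. By Lemma 6, $\operatorname{Ent}(I)\lesssim N\delta\lambda$.

Put $s=2c_1\delta^{\alpha-1}$. The first hypothesis on $S$ implies that $\{S>s\}$ has measure at most $\delta$, and hence spectral mass at most $c_1\delta^\alpha$. Split each channel as $H_i=H_i'+H_i''$ according to the frequency sets $\{S\le s\}$ and $\{S>s\}$. By Lemma 2,
$$E\max_i\|H_i''(n)\|^2\lesssim\delta^\alpha\lambda .$$

For a fixed sequence $\iota$ of winners, let
$$G_\iota=\frac1{2s}\sum_{n:\,\iota(n)\ne0}\|H'_{\iota(n)}(n)\|^2 .$$
The Gaussian vector in this sum has covariance eigenvalues $\mu_j\le s$, with $\sum_j\mu_j\le\nu N$. Thus
$$\log Ee^{G_\iota}=-\sum_j\log\Big(1-\frac{\mu_j}{2s}\Big)\le\frac{\nu N}s.$$
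If $p$ is the law of $I$, Jensen's inequality gives
$$E\,G_I-\operatorname{Ent}(I)\le\log E\big[p(I)e^{G_I}\big]\le\log\sum_\iota p(\iota)Ee^{G_\iota}\le\frac{\nu N}s.$$

Combining the two parts, the mean squared norm of the winning channel, counted as zero in wasted slots, is $O(s\delta\lambda+1+\delta^\alpha\lambda)=O(\delta^\alpha\lambda)$. Lemma 1(i) and concavity give $\bar R\le m\log(\delta^\alpha\lambda)+O(1)$, which is (A.1). Averaging over the seed and using Lemma 2 completes the proof. ∎

# Appendix B: Calm Runs

We prove Lemma 4. Let the run start in slot $0$, label the users so that $x_1>x_2>\cdots$ in that slot, and put $\sigma^2=D/T\le1/(16\lambda)$. Since $D\ge B$ and $B^3\ge\ell^2\lambda T$, we have $\eta\le1/B\lesssim\sigma$. With $\omega_i$ as in (6.2), define
$$G=x_1-x_2,\qquad Y=\sigma^2x_2+\omega_1+\max_{i\ge2}\big(\omega_i-(x_2-x_i)\big),\qquad Z=6(Y+\eta).$$

Throughout the run, $X_1$ stays within $Y+G/16$ of $x_1$, and $\max_{i\ge2}X_i$ stays within $Y$ of $x_2$. The largest amplitude $X^*$ in the run is at most $x_1+Y$. If $G>Z$, then $G/2>2(Y+G/16)+\eta$. So the run is calm unless $G\le Z$ or $X^*\ge B$.

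We claim that $EZ^4\lesssim\sigma^4$. Only the maximum in $Y$ needs an argument. By (6.2), for $u\ge0$,
$$E(\omega_i-u)_+^4\lesssim\sigma^4e^{-u^2/(2\sigma^2)}.$$
If $x_2^2\le2\lambda$ and $u=x_2-x_i$, then
$$\frac{u^2}{2\sigma^2}\ge4x_2^2u^2\ge(x_2^2-x_i^2)^2\ge2(x_2^2-x_i^2)-1.$$
By Rényi's representation,
$$Ee^{-2(x_2^2-x_i^2)}=\prod_{j=2}^{i-1}\frac j{j+2}=\frac6{i(i+1)},$$
which is summable in $i$. The event $x_2^2>2\lambda$ has probability at most $1/K$, so all users together contribute $O(\sigma^4)$ on it. This proves the claim.

It follows that $E(X^*)^2\lesssim\lambda$. Since $M^*=f(X^*)\lesssim\ell(1+X^*/\sqrt\lambda)$, we obtain $E\,M^*\lesssim\ell$ and
$$E[M^*;\,X^*\ge B]\lesssim\ell\,E\Big[\Big(1+\frac{X^*}{\sqrt\lambda}\Big)\frac{X^*}B\Big]\lesssim\frac{\ell\sqrt\lambda}B\lesssim\ell\sigma\sqrt\lambda .$$

Finally, $x_1^2-x_2^2$ is a standard exponential independent of $(x_2,Z)$. Given $(x_2,Z)$, the event $G\le Z$ thus has probability at most $2x_2Z+Z^2$, and on it $X^*\le x_2+2Z$. By Hölder's inequality,
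$$E[M^*;\,G\le Z]\lesssim\ell\,E\Big[\Big(1+\frac{x_2+2Z}{\sqrt\lambda}\Big)(2x_2Z+Z^2)\Big]\lesssim\ell\sigma\sqrt\lambda .$$
Adding the last two bounds proves the lemma. ∎
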